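\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{\bf Optimal Dependence on the Noise in Observability Estimates
for Stochastic Wave Equations in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

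\begin{abstract}\noindent
We determine how the observability constant of the real scalar stochastic wave
equation grows with the size $R$ of the multiplicative noise, in space dimension
at least three. For every bounded $C^2$ domain, every observation time and all
large $R$, we construct an adapted noise coefficient bounded by $R$, an adapted
potential bounded by $1/R$, and a solution of unit initial energy whose
observation on the whole boundary is at most $\exp(-cR^{8/9}(\log R)^{-1/3})$.
Under a multiplier condition on the observed boundary and the time, we prove a
matching estimate for all adapted drift coefficients with a fixed bound. Thus
both the exponent $8/9$ and the power of the logarithm are optimal.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. Primary 93B07, 60H15; Secondary 35L05.

\medskip
\noindent{\bf Key Words}. Stochastic wave equation, observability constant,
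multiplicative noise, Meshkov's example, Carleman estimate.

\section{Introduction}

Fix $T>0$ and a bounded $C^2$ domain $G\subset\R^n$, with boundary $\Gamma$ and
outer unit normal $\nu$. Write
\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad
D_r=\{x\in\R^n:|x|<r\},\qquad \Box=\pa_t^2-\Delta .
\]
The noise is a real Brownian motion $B$ on a complete filtered probability space
$(\Omega,\cF,\{\cF_t\},\mathbb P)$. The symbol $L^2_\cF(0,T;H)$ stands for the
square integrable adapted processes with values in $H$. We study the equation
\begin{equation}\label{sys}
\begin{cases}
dz_t-\Delta z\,dt=(b_1z_t+b_2\cdot\nabla z+b_3z+f)\,dt+(b_4z+g)\,dB(t)&\text{in }Q,\\
z=0&\text{on }\Sigma,\\
z(0)=z_0,\quad z_t(0)=z_1&\text{in }G.
\end{cases}
\end{equation}
All its terms are real valued, $(z_0,z_1)\in L^2(\Omega,\cF_0;H^1_0(G)\times L^2(G))$,
$f,g\in L^2_\cF(0,T;L^2(G))$, and the coefficients are adapted, with
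\begin{equation}\label{coef}
|b_1|,\ |b_2|,\ |b_3|\le M,\qquad |b_4|\le R .
\end{equation}
Solutions are the finite energy solutions of \cite{Lu,Zhang}. Given
$\Gamma_0\subset\Gamma$, let $\mathfrak C(M,R)$ be the least constant such that
\begin{equation}\label{obs}
|(z_0,z_1)|_{L^2(\Omega;H_0^1\times L^2)}\le \mathfrak C(M,R)
\Big(|\pa_\nu z|_{L^2_\cF(0,T;L^2(\Gamma_0))}+|(f,g)|_{L^2_\cF(0,T;L^2(G)^2)}\Big)
\end{equation}
for all data and all coefficients obeying \eqref{coef}. Under geometric
assumptions, L\"u \cite[Theorem 1.1]{Lu} proved that
$\mathfrak C(M,R)\le Ce^{CR^2}$ for fixed $M$. We show that the true rate is
\[
\varrho(R)=\frac{R^{8/9}}{(\log R)^{1/3}},\qquad R\ge2 .
\]
The main result is the following example, which needs no geometric assumption.

\begin{theorem}\label{low}
Let $n\ge3$ and $T>0$, and let $D$ be a ball with $\overline D\subset G$. There is
$c>0$ such that, for every sufficiently large $R$, there are real adapted
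coefficients $b_3,b_4$ vanishing outside $D$, with
\[
|b_3|\le 1/R,\qquad |b_4|\le R,
\]
and a deterministic $z_1\in C_0^\infty(D)$ with $|z_1|_{L^2(G)}=1$, for which the
solution of \eqref{sys} with $b_1$, $b_2$, $f$, $g$ and $z_0$ equal to zero satisfies
\[
|\pa_\nu z|_{L^2_\cF(0,T;L^2(\Gamma))}+|\nabla z|_{L^2_\cF(0,T;L^2(G\setminus D))}
\le e^{-c\varrho(R)} .
\]
\end{theorem}

To see that the example is extremal, we impose the following condition.

\begin{condition}\label{geo}
For some $x_0\notin\overline G$, one has $T>2\max_{\overline G}|x-x_0|$, and
$\Gamma_0$ is a relatively open subset of $\Gamma$ containing
$\{x\in\Gamma:(x-x_0)\cdot\nu(x)\ge0\}$.
\end{condition}

\begin{theorem}\label{up}
Let $n\ge1$ and $M\ge0$, and assume Condition \ref{geo}. There is $C$,
independent of $R$, such that $\mathfrak C(M,R)\le e^{C\varrho(R)}$ for all $R\ge2$.
\end{theorem}

\begin{corollary}\label{cor}
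Let $n\ge3$ and $M>0$, and assume Condition \ref{geo}. For all large $R$,
\[
c\,\frac{R^{8/9}}{(\log R)^{1/3}}\le\log\mathfrak C(M,R)\le C\,\frac{R^{8/9}}{(\log R)^{1/3}} .
\]
\end{corollary}

\begin{remark}
A random drift is indispensable in Theorem \ref{low}. If $b_1,b_2,b_3$ are
deterministic, then $\E(z\,|\,\cF_0)$ solves an equation without noise and has the
same initial data as $z$. Under Condition \ref{geo}, the constant is then bounded
independently of $b_4$. In particular $\mathfrak C(0,R)$ stays bounded as $R\to\infty$.
\end{remark}

\begin{remark}
Theorem \ref{low} also bounds from below the constant in the internal estimate
\cite[Theorem 1.2]{Lu}, whenever the observed region misses a ball. By Lemma
\ref{energy}, Corollary \ref{cor} remains true if the left side of \eqref{obs} is
replaced by the norm of the state at time $T$, as in \cite{Zhang}.
\end{remark}

Observability of \eqref{sys} was first obtained by Zhang \cite{Zhang}. L\"u
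\cite{Lu} improved the time and the dependence on $b_3$, and Fu, Liu, L\"u and
Zhang \cite{FLLZ} proved an internal estimate in $L^2\times H^{-1}$. In all three
papers the noise enters through a factor $e^{CR^2}$. We know of no earlier lower
bound for the dependence of \eqref{obs} on $R$.

The closest deterministic result is due to Duyckaerts, Zhang and Zuazua
\cite{DZZ}. They used Meshkov's complex valued example \cite{Meshkov} to show that
the power $2/3$ of the potential is optimal for systems in even dimensions. Real
elliptic examples with Meshkov's decay, in dimension at least three, were found
by Filonov and Krymskii on cylinders and by Frank and Ivanisvili in $\R^n$; see the
accounts in \cite{KX,Davey}. For real waves with time dependent potentials,
\cite{LLZZ} gives counterexamples to observability, in which the zeros of the
solution are treated by a gauge correction.

Our rate comes from Meshkov's scaling. A noise of size $R$ can amplify a wave at
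the rate $\mu=R^{2/3}$, as a potential of size $\mu^2$ would, and
$(\mu^2)^{2/3}=R^{8/9}$. Three difficulties separate this heuristic from a proof.
First, noise can create waves but cannot cancel them. We let it create successive
generations of nearly harmonic waves, each much larger than the last, and we use
$b_3$ to remove a generation after about $\log R$ steps. This delay produces the
logarithm. Second, the amplification must not fail even on an event of probability
$e^{-C\mu}$, so we make it succeed almost surely. Third, $b_3z$ and $b_4z$ must
vanish on the random nodal set of $z$.

Several of the tools are borrowed. Martingales with deterministic modulus appear
in the work of Soner and Touzi \cite{ST}. Lemma \ref{trig}(iii) is an argument of
Logvinenko--Sereda type, and the cut-off $\chi_L$ is of Ehrenpreis type. Section
\ref{srem} combines Coron's return method \cite{Coron} with Lions' duality method
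\cite{Lions}. Section \ref{sup} uses Carleman estimates in negative norms, as in
\cite{Imanuvilov}, and keeps both parts of the conjugated operator, as in
\cite{Tataru}.

Section \ref{spre} contains three lemmas. Sections \ref{spro} and \ref{srem}
prepare the coefficients $b_4$ and $b_3$, respectively. Theorem \ref{low} is proved
in Section \ref{slow} and Theorem \ref{up} in Section \ref{sup}. Section
\ref{sopen} lists what remains open.

\section{Some Preliminaries}\label{spre}

We begin with an energy estimate. Put $\mathcal E(t)=\E\int_G(z_t^2+|\nabla z|^2)\,dx$.

\begin{lemma}\label{energy}
Assume \eqref{coef} with $R\ge1$. For $s,t\in[0,T]$, and with $C$ independent of $R$,
\[
\mathcal E(t)+\E\int_\Sigma|\pa_\nu z|^2\le Ce^{CR^{2/3}}
\Big(\mathcal E(s)+\E\int_Q(f^2+g^2)\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_1=\mathcal E+R^{4/3}\E\int_Gz^2$. It\^o's formula gives
$|\mathcal E_1'|\le CR^{2/3}\mathcal E_1+C\E\int_G(f^2+g^2)$, and Gronwall's
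inequality bounds $\mathcal E(t)$. For the boundary term, regard all lower order
terms as sources and use the hidden regularity estimate \cite[Proposition 2.1]{Lu}.
\end{proof}

The second lemma concerns trigonometric polynomials on $\R^n$, $n\ge2$. For
$J\in\mathbb N$ and $0<a<1$, let $\mathcal V(J,a)$ consist of the real sums
$V(y)=\sum_iA_i\cos(\omega_i\cdot y+\vartheta_i)$ with at most $J$ terms such that
\[
|A_i|,\,|\omega_i|\le1/a,\qquad |A_1|,\,|\omega_1|\ge a,\qquad
|\omega_1\pm\omega_i|\ge a\quad(i\ne1).
\]
This class is compact for locally uniform convergence and does not contain $0$.
``Gevrey'' will always mean Gevrey of order $3/2$. The Fourier transform of a
compactly supported Gevrey function is $O(e^{-c|\xi|^{2/3}})$.

\begin{lemma}\label{trig}
There are $\eta,c,C>0$ and a finite set $\mathcal A\subset D_{1/5}\setminus\{0\}$,
depending only on $n,J,a$, such that every $V\in\mathcal V(J,a)$ has the following
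properties.
\begin{itemize}
\item[\rm(i)] For some $y\in\mathcal A$, both $|V(y)|$ and $|V(-y)|$ are at least $6\eta$.
\item[\rm(ii)] $\max_{|y|=r}|V(y)|\ge6\eta$ for every $r\ge1$.
\item[\rm(iii)] There is a function $H_V(y)=\sum_m\gamma_me^{i\omega(m)\cdot y}$,
where $m$ runs over integer vectors and $\omega(m)=\sum m_i\omega_i$, such that
\[
H_V=1\ \text{ on }\{|V|\le4\eta\},\qquad |\gamma_m|\le Ce^{-c|m|^{2/3}},\qquad
\gamma_m=0\ \text{ if }|\omega(m)|\le10 .
\]
It depends continuously on the amplitudes and phases of $V$.
\end{itemize}
\end{lemma}

\begin{proof}
We show that each assertion holds for all small $\eta$.

(i) The analytic function $V(y)V(-y)$ is not identically zero. Use compactness.

(ii) The mean of $V(y)e^{-i\omega_1\cdot y}$ over $|y|=r$ tends uniformly to
$A_1e^{i\vartheta_1}/2$ as $r\to\infty$. By compactness, it remains to see that $V$
cannot vanish on a sphere. Write $V=\sum c_je^{i\xi_j\cdot y}$ with distinct $\xi_j$
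and $c_j\ne0$. On a generic great circle, parametrized by $s\in\C$ with $|s|=1$,
this equals $\sum c_j\exp(i\alpha_js+i\bar\alpha_j/s)$ with distinct
$\alpha_j\in\C$. The last sum is holomorphic for $s\ne0$, and one term dominates as
$s\to\infty$ along a generic ray. So it does not vanish on the whole circle.

(iii) Take a Schwartz function $\kappa$ with $\int\kappa(y)e^{i\xi\cdot y}dy=1$ for
$|\xi|\le10$. For a function $F$ on the torus of phases, put
\[
\Pi F(\vartheta)=\int\kappa(y)F\big(\vartheta+(\omega_i\cdot y)_i\big)\,dy,
\qquad \mathcal N=\Big\{\vartheta:\Big|\sum A_i\cos\vartheta_i\Big|\le5\eta\Big\}.
\]
Zero sets of members of the class have measure zero. By compactness,
$\int_{\{|V|\le5\eta\}}|\kappa|\le1/4$ on the whole class when $\eta$ is small.
Hence $\sup|\Pi F|\le\frac14\sup|F|$ for $F$ supported in $\mathcal N$.

Let $\zeta=\zeta_0(\sum A_i\cos\vartheta_i)$, where $0\le\zeta_0\le1$ is Gevrey,
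equals $1$ on $[-4\eta,4\eta]$ and is supported in $[-5\eta,5\eta]$. Then
$|\pa_{\vartheta_i}^j\zeta|\le C^jj!^{3/2}1_{\mathcal N}$ for $j\ge0$. Since $\Pi$
commutes with derivatives, Leibniz' rule gives
\[
|\pa_{\vartheta_i}^j(\zeta\Pi)^l\zeta|\le4^{-l}\binom{j+l}{l}C^jj!^{3/2}
\le2^{-l}(2C)^jj!^{3/2}.
\]
Thus $F=\sum_{l\ge0}(\zeta\Pi)^l\zeta$ is Gevrey with uniform bounds. From
$F=\zeta(1+\Pi F)$ we get $F-\Pi F=1$ where $\zeta=1$. Take
$H_V(y)=(F-\Pi F)\big((\vartheta_i+\omega_i\cdot y)_i\big)$.
\end{proof}

The last lemma is the usual high frequency observability estimate, with its
dependence on the observation weight made explicit. Put $\mathcal Z_r=(-3,3)\times D_r$.

\begin{lemma}\label{garding}
Let $n\ge2$, and let $0\le a\in C_0^\infty(\mathcal Z_{10})$ satisfy
$\int a(t,x+te)\,dt\ge1$ for all $x\in D_6$ and all unit vectors $e$. There are $C$
and $s$, depending only on $n$, such that
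\[
|\varphi|^2_{L^2(\mathcal Z_1)}\le C\int a\varphi^2
+C(1+|a|_{C^s})|\varphi|^2_{L^{2n/(n+1)}(\mathcal Z_{20})}
\]
for every real $\varphi\in L^2(\mathcal Z_{20})$ with $\Box\varphi=0$.
\end{lemma}

\begin{proof}
Multiply the Cauchy data at $t=0$ by a cut-off which is supported in $D_{14}$ and
equals $1$ on $D_{13}$. The solution does not change in $\mathcal Z_{10}$. By
Green's formula, the pairing of the data of $\varphi$ with those of a free wave
$\varphi'$ issued from $D_{14}$ equals $\int\varphi\,[\Box,\beta]\varphi'$, where
$\beta(t)$ is a smooth step. So the new data lie in $L^2\times H^{-1}$. Since
$H^{1/2}\subset L^{2n/(n-1)}$, their norm $\mathsf n$ in $H^{-1/2}\times H^{-3/2}$ is
at most $C|\varphi|_{L^{2n/(n+1)}(\mathcal Z_{20})}$.

Apart from a low frequency part of size $O(\mathsf n)$, the new solution is
$\sum_\pm e^{\pm it\sqrt{-\Delta}}f_\pm$. By Egorov's theorem,
$\int e^{\mp it\sqrt{-\Delta}}ae^{\pm it\sqrt{-\Delta}}dt$ is, at high frequencies, a
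pseudodifferential operator with principal symbol $\int a(t,x\mp t\xi/|\xi|)\,dt$.
The two mixed operators are smoothing, by integration by parts in $t$. The
principal symbols dominate a fixed cut-off equal to $1$ on $D_5$. By the sharp
G\aa rding inequality \cite[Theorem 18.1.14]{Hormander}, the real part of the form of
a nonnegative symbol of order zero is at least $-C|f|^2_{H^{-1/2}}$, where $C$ is a
seminorm of the symbol. The other remainders are linear in $a$ and involve finitely
many of its derivatives. Therefore
\[
\sum_\pm|f_\pm|^2_{L^2(D_5)}\le C\int a\varphi^2+C(1+|a|_{C^s})\mathsf n^2 .
\]
Up to $O(\mathsf n^2)$, the left side controls the data in
$L^2(D_4)\times H^{-1}(D_4)$, and these control $\varphi$ in $L^2(\mathcal Z_1)$.
\end{proof}

\section{Profiles for the noise}\label{spro}

In Sections \ref{spro}--\ref{slow} we assume $n\ge3$. All assertions are for large
values of a parameter $k$, and constants are independent of $k$ and of the angles
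$\theta,\theta'$. With a constant $A$ to be chosen, put
\[
L=\lceil\log k\rceil,\qquad h=(L/k)^{1/2},\qquad \mu=Ak^{3/4}L^{1/4},\qquad t_0=\frac{\pi}{2\mu},
\]
\[
w(x)=e^{-k|x|^2/2},\qquad \Lambda(x)=(k^2|x|^2+\mu^2)^{1/2},\qquad
S(t)=\frac{\sin t\sqrt{-\Delta}}{\sqrt{-\Delta}}\ \text{ on }\R^n .
\]
Note that
\[
\mu^2=A^2k^2h,\qquad L/\mu=o(h),\qquad kh=o(\mu),\qquad \mu=o(k),\qquad
|\pa^\alpha w|\le C_\alpha\Lambda^{|\alpha|}w .
\]
Since $|\nabla\Lambda|\le k$, the function $\Lambda$ is constant up to a factor
$1+o(1)$ on balls of radius $Ch$. The weight $w$ varies by a bounded factor on the
ball of center $x$ and radius $C/\Lambda(x)$.

Let $0\le\chi\le1$ be Gevrey, equal to $1$ on $D_{n+1}$ and supported in $D_{n+2}$.
Let $\rho$ be a Gevrey probability density supported in $D_1$. Define $\chi_L$ by
convolving $\chi$ with $L$ copies of $L^n\rho(L\,\cdot)$. These functions are
uniformly Gevrey, equal $1$ on $D_n$, are supported in $D_{n+3}$, and satisfy
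\begin{equation}\label{ehr}
|\widehat{\chi_L}(\xi)|\le|\widehat\chi(\xi)|\min\big\{1,e^{L(C-c|\xi/L|^{2/3})}\big\}.
\end{equation}
For each $p\in h\mathbb Z^n\cap D_2$ choose $\xi_p\perp p$ with $|\xi_p|=\Lambda(p)$,
in such a way that
\[
\Big|\frac{\xi_p}{|\xi_p|}\pm\frac{\xi_{p'}}{|\xi_{p'}|}\Big|\ge c(n)>0
\qquad\text{if }0<|p-p'|\le(2n+6)h .
\]
This can be done one point at a time, because each point has boundedly many
neighbours and $p^\perp$ contains a unit circle. This is the only place where we
need $n\ge3$. Define
\[
\psi(x)=\sum_p\chi_L\Big(\frac{x-p}h\Big)e^{i\xi_p\cdot x},\quad
\psi_\theta=\re(e^{i\theta}\psi),\quad
V_{q,\theta}(x)=\sum_p\chi_L\Big(\frac{q-p}h\Big)\cos(\xi_p\cdot x+\theta).
\]
Clearly
\begin{equation}\label{freeze}
|\psi_\theta(x)-V_{q,\theta}(x)|\le C|x-q|/h .
\end{equation}
For $q\in D_{3/2}$, the function $y\mapsto V_{q,\theta}(q+y/\Lambda(q))$ belongs to a
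class $\mathcal V(J,a)$ depending only on $n$. From now on $\eta$ and $\mathcal A$
are those given by Lemma \ref{trig} for this class.

The next result provides profiles, each of which generates a wave that is large on
the support of a following one.

\begin{proposition}\label{prof}
One can choose constants $A,\eta_*,C_*>0$ and nonempty families
$\mathcal G_1,\mathcal G_2\subset C_0^\infty(D_3;\C)$ with the following properties.
\begin{itemize}
\item[\rm(a)] For $\Phi\in\mathcal G_1\cup\mathcal G_2$ and $0\le t\le2L/\mu$,
\[
|\pa_x^\alpha S'(t)\Phi|\le C_\alpha k^{|\alpha|}e^{C_*\mu t}w .
\]
\item[\rm(b)] Each $\Phi\in\mathcal G_i$ and each angle $\theta$ determine, in a
measurable way, a successor $\Phi'\in\mathcal G_{3-i}$ such that
\[
|\re(e^{i\theta}\mu S(t_0)\Phi)|\ge\eta_*w\quad\text{on }\{x\in D_1:\Phi'(x)\ne0\}.
\]
\item[\rm(c)] For $\Phi\in\mathcal G_2$ and $0\le t\le t_0$, one has
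$|\mu S(t)\Phi-\sin(\mu t)w\psi|\le\eta w$.
\end{itemize}
\end{proposition}

\begin{proof}
The proof has six steps. Throughout, $0\le t\le2L/\mu$ and $l\in\{0,1\}$. By finite
speed of propagation, wave packets of size $h$ keep a bounded overlap during this
time, so they may be estimated separately.

\medskip
{\bf Step 1. A formula for wave packets.}
For $\zeta\in\C^n$ put $\zeta^2=\sum\zeta_j^2$,
$s_t(\zeta)=\sin(t\sqrt{\zeta^2})/\sqrt{\zeta^2}$ and $I=|\im\sqrt{\zeta^2}|$. We use
the elementary inequalities
\begin{gather*}
I\le|\im\zeta|,\qquad I^2\le|\zeta^2-\mu^2|,\qquad |\pa_ts_t|\le e^{tI},\qquad
|s_t|\le e^{tI}\min\{t,|\zeta^2|^{-1/2}\},\\
|s_t-\mu^{-1}\sin\mu t|\le t^3e^{tI}|\zeta^2-\mu^2| .
\end{gather*}
The last one follows from Duhamel's formula. Let $d\mathsf g$ be the standard
Gaussian measure on $\R^n$. Since $w(x)=\int e^{i\sqrt k\,y\cdot x}d\mathsf g(y)$, a
shift of the contour gives, for $a\in C_0^\infty$,
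\begin{equation}\label{packet}
\pa_x^\alpha S(t)\Big[w\,a\Big(\frac{\cdot-p}h\Big)e^{i\xi\cdot x}\Big]
=\frac{we^{i\xi\cdot x}}{(2\pi)^n}\iint(i\zeta)^\alpha s_t(\zeta)\,
e^{i\xi'\cdot(x-p)/h}\,\widehat a(\xi')\,d\xi'\,d\mathsf g(y),
\end{equation}
where $\zeta=\xi+ikx+\xi'/h+\sqrt k\,y$.

\medskip
{\bf Step 2. The wave generated by $w\psi$.}
Take $a=\chi_L$ and $\xi=\xi_p$, and write $\zeta=\xi_p+ikp+\zeta'$. We have
$(\xi_p+ikp)^2=\mu^2$. On the support of the wave,
\[
|\zeta'|\le CkhE,\qquad E=1+|\xi'|/L+|y|/\sqrt L .
\]
Thus $|\zeta|\le C\Lambda E$ and
$|\zeta^2-\mu^2|\le Ck|\zeta'|+|\zeta'|^2\le CA^{-2}\mu^2E^2$. Also
$I^2\le Ck|\zeta'|$: use $I^2\le|\zeta^2-\mu^2|$ if $|\zeta'|\le k$, and $I\le k|x|$
otherwise. For large $A$ we get $tI\le\sigma\sqrt E$, where $\sigma=\mu t/2\le L$.

Because $\sigma\le L$, inequality \eqref{ehr} yields
$|\widehat{\chi_L}(\xi')|e^{\sigma(|\xi'|/L)^{1/2}}\le e^{C\sigma}|\widehat\chi(\xi')|$.
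Likewise $\sigma(|y|/\sqrt L)^{1/2}\le4\sigma+|y|^2/64$. Hence \eqref{packet} gives
\begin{equation}\label{main1}
|\pa_x^\alpha\pa_t^lS(t)(w\psi)|\le C_\alpha\Lambda^{|\alpha|}\mu^{l-1}e^{C\mu t}w .
\end{equation}
For $t\le t_0$, replacing $\mu s_t$ by $\sin\mu t$ costs at most $CA^{-2}w$, with $C$
independent of $A$. We fix $A$ so that
\begin{equation}\label{main2}
|\mu S(t)(w\psi)-\sin(\mu t)w\psi|\le\eta w/4,\qquad 0\le t\le t_0 .
\end{equation}

{\bf Step 3. Cutting out the nodal set.}
Take a Gevrey partition of unity $\{\rho_q\}$ on $D_1$, made of translates of one
function and centered at lattice points $q$. Its mesh is a fixed multiple of $h$,
so small that $|\psi_\theta-V_{q,\theta}|\le\eta$ on $\operatorname{supp}\rho_q$. Let
$H_{q,\theta}(x)$ be the function which Lemma \ref{trig}(iii) associates with
$V_{q,\theta}$, written in the variable $x$. Then
\begin{equation}\label{mask}
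\rho_q(1-H_{q,\theta})=0\quad\text{where }|\psi_\theta|\le3\eta .
\end{equation}
We claim that, for the sum over any set of centers,
\begin{equation}\label{junk}
\Big|\pa_x^\alpha\pa_t^lS(t)\sum_qw\psi\rho_qH_{q,\theta}\Big|
\le C_\alpha\Lambda^{|\alpha|+l-1}w .
\end{equation}
Indeed, $w\psi\rho_qH_{q,\theta}$ is a sum of packets as in \eqref{packet}. They have
coefficients $O(e^{-c|m|^{2/3}})$, amplitudes with
$|\widehat a(\xi')|\le Ce^{-c|\xi'|^{2/3}}$, and frequencies
$\xi=\xi_p+\Lambda(q)\omega(m)$. Each $\xi$ is an integer combination of vectors
$\xi_{p'}\perp p'$ with $|p'-q|\le Ch$. Therefore
\[
8\Lambda(q)\le|\xi|\le C(1+|m|)\Lambda(q),\qquad |\xi\cdot q|\le C(1+|m|)\Lambda(q)h .
\]
Write $\zeta=\xi+ikq+\zeta'$. Now $|\zeta'|\le CkhE$ and $|\zeta|\le C\Lambda E$, with
$E=1+|m|+|\xi'|+|y|$.

If $|\zeta'|\le\Lambda(q)$, then $\re\zeta^2\ge c|\xi|^2$, and so
$I=|\re\zeta\cdot\im\zeta|/|\re\sqrt{\zeta^2}|\le CkhE$. If $|\zeta'|>\Lambda(q)$,
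then $I\le k|x|\le2|\zeta'|\le CkhE$ again, and moreover $E\ge k^{1/5}$. In both cases
$|s_t|\le CE^5e^{tI}/\Lambda$, and
\[
tI\le C\frac L\mu\,k\min\{1,hE\}\le C\frac{Lkh^{3/5}}\mu E^{3/5}\le E^{3/5}.
\]
Since $3/5<2/3$, we can integrate in $\xi',y$ and sum in $m$. This proves \eqref{junk}.

Fix $C_1\ge1$ so large that, for any set of centers,
\begin{equation}\label{junk2}
\Big|\mu S(t)\sum_qw\psi\rho_qH_{q,\theta}\Big|\le\eta w/4\quad\text{where }\Lambda\ge C_1\mu .
\end{equation}
In the small ball $\{\Lambda<C_1\mu\}$ this error need not be small. That is why we
alternate between two families.

\medskip
{\bf Step 4. Waves near the origin.}
Suppose that $a$ is supported in $\{\Lambda\le6C_1\mu\}$ and
$|\pa^\alpha a|\le C_\alpha\mu^{|\alpha|}w$. Then
\begin{equation}\label{core1}
|\pa_x^\alpha S'(t)a|\le C_\alpha\mu^{|\alpha|}e^{C\mu t}w .
\end{equation}
Further, for $|\xi|\ge\mu$, $e=\xi/|\xi|$ and $t\le t_0$,
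\begin{equation}\label{core2}
S(t)(ae^{i\xi\cdot x})=\frac{e^{i\xi\cdot x}}{2i|\xi|}
\big[e^{it|\xi|}a(x+te)-e^{-it|\xi|}a(x-te)\big]+O(\mu|\xi|^{-2}w).
\end{equation}
To see this, split $a$ into pieces of diameter $1/\mu$. On the region reached by
their waves, $|\nabla\log w|\le7C_1\mu$. So it suffices to prove unweighted bounds
for one piece, and we may rescale to $\mu=1$. The bounds then follow from Fourier
inversion and the inequality
\[
\big|s_t(\xi+\xi')-|\xi|^{-1}\sin\big(t(|\xi|+e\cdot\xi')\big)\big|
\le C|\xi|^{-2}(1+|\xi'|)^2,\qquad t\le\pi/2 .
\]

{\bf Step 5. The first family.}
Let $m_\theta=m_1(\psi_\theta)\,m_2(\Lambda/(C_1\mu))$, with smooth
$0\le m_1,m_2\le1$. Here $m_1=0$ on $[-3\eta,3\eta]$ and $m_1=1$ outside
$(-4\eta,4\eta)$, while $m_2=1$ on $[0,5]$ and $m_2=0$ on $[6,\infty)$. Step 4
applies to $wm_\theta$.

Choose a finite set $\mathcal D_1$ of unit vectors, no two of them opposite, such
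that $\mathcal D_1\cup(-\mathcal D_1)$ is a sufficiently fine net of the sphere. Put
\[
A_e(x)=\frac{(wm_\theta)(x+t_0e)+(wm_\theta)(x-t_0e)}{2w(x)},\qquad e\in\mathcal D_1 .
\]
Apply Lemma \ref{trig}(ii) with $r=\Lambda(x)t_0$, and use \eqref{freeze}. This gives
\begin{equation}\label{cover}
0\le A_e\le C,\qquad|\nabla A_e|\le C\mu,\qquad
\max_eA_e\ge c\ \text{ on }\{\Lambda\le4C_1\mu\}.
\end{equation}
Fix $\eps_0>0$ with $\eps_0\sum_eA_e\le\eta/4$. Let $\varkappa\in4\mathbb N+1$ be a
large constant, to be fixed in Step 6. The family $\mathcal G_1$ consists of the functions
\[
\Phi^1_\theta=w\psi\Big(1-\sum_q\rho_qH_{q,\theta}\Big)
+\eps_0\varkappa\,wm_\theta\sum_{e\in\mathcal D_1}e^{i\varkappa\mu e\cdot x}.
\]
By \eqref{mask},
\begin{equation}\label{van1}
\Phi^1_\theta=0\quad\text{on }\{x\in D_1:|\psi_\theta(x)|\le3\eta\}.
\end{equation}
Since $e^{i\varkappa\mu t_0}=i$, formula \eqref{core2} gives
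\begin{equation}\label{out1}
\frac{\mu S(t_0)\Phi^1_\theta}w=\beta+\eps_0\sum_eA_ee^{i\varkappa\mu e\cdot x}+O(1/\varkappa),
\end{equation}
where $\beta$ comes from the first term of $\Phi^1_\theta$ and does not depend on
$\varkappa$. By \eqref{main1} and \eqref{junk}, $|\beta|\le C$ and
$|\nabla\beta|\le C\mu$ on $\{\Lambda\le5C_1\mu\}$. By \eqref{main2} and
\eqref{junk2}, for large $\varkappa$,
\begin{equation}\label{out2}
|\mu S(t_0)\Phi^1_\theta-w\psi|\le\eta w\quad\text{where }\Lambda\ge C_1\mu .
\end{equation}

{\bf Step 6. The second family.}
Given $\theta,\theta'$, put $v=\re(e^{i\theta'}\mu S(t_0)\Phi^1_\theta)/w$. For
$\Lambda(q)\le4C_1\mu$, define
\[
V'_q(y)=\re(e^{i\theta'}\beta(q))+\eps_0\sum_eA_e(q)\cos(e\cdot y+\theta').
\]
By \eqref{cover}, these functions lie in a class $\mathcal V(J',a')$ independent of
$\varkappa$ and $k$. Let $\eta'$ be its constant from Lemma \ref{trig}. Take a smooth
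partition of unity $\{\rho'_q\}$ on $\{\Lambda\le3C_1\mu\}$, whose mesh is a small
multiple of $1/\mu$ independent of $\varkappa$. By \eqref{out1}, for large $\varkappa$
we have $|v(x)-V'_q(\varkappa\mu x)|\le2\eta'$ on $\operatorname{supp}\rho'_q$. Thus
\[
H'(x)=\sum_q\rho'_q(x)H_{V'_q}(\varkappa\mu x)
\]
equals $1$ wherever $|v|\le2\eta'$ and $\Lambda\le3C_1\mu$.

Call a center $q$ of Step 3 outer if $\Lambda(q)\ge2C_1\mu$. Let $\rho_{\rm in}$ be the
sum of the $\rho_q$ over the other centers; it is supported in $\{\Lambda\le3C_1\mu\}$.
The family $\mathcal G_2$ consists of the functions
\[
\Phi^2_{\theta,\theta'}=w\psi\Big(1-\sum_{q\ \rm outer}\rho_qH_{q,\theta'}-\rho_{\rm in}H'\Big).
\]
In $D_1$, the bracket equals
$\sum_{\rm outer}\rho_q(1-H_{q,\theta'})+\rho_{\rm in}(1-H')$. By \eqref{out2} and
\eqref{mask}, it vanishes where $|v|\le\eta_*:=2\min\{\eta,\eta'\}$. So
$\Phi^2_{\theta,\theta'}$ is a successor of $\Phi^1_\theta$ for the angle $\theta'$.

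We check (c). The first term of $\Phi^2_{\theta,\theta'}$ is covered by \eqref{main2}.
The wave of the second stays in $\{\Lambda\ge C_1\mu\}$, so \eqref{junk2} applies to
it. Expand the third in the series of Lemma \ref{trig}(iii). All frequencies have
length at least $10\varkappa\mu$, and the amplitudes obey the bounds of Step 4
with a factor $e^{-c|m|^{2/3}}$, uniformly in $\varkappa$. By \eqref{core2}, this
term contributes $O(w/\varkappa)$. Fixing $\varkappa$ large, we obtain (c).

By (c) and \eqref{van1}, $\Phi^1_\theta$ is a successor of every member of
$\mathcal G_2$ for the angle $\theta$. The profiles depend continuously on the
angles, so (b) holds. Finally, (a) follows from \eqref{main1}, \eqref{junk} and
\eqref{core1}.
\end{proof}

\section{Removing a small wave by a small potential}\label{srem}

In the presence of a large wave $Z$, a small wave $U$ can be removed exactly by a
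small real potential. Put $\mathcal I=[-t_0/6,t_0/6]$.

\begin{proposition}\label{remove}
There is an integer $N$, depending only on $n$, with the following property. Let
$Z,U$ be real smooth solutions of $\Box u=0$ on $\mathcal I\times\R^n$ such that
\[
|\pa_{t,x}^\alpha Z|\le C_\alpha k^{|\alpha|}w,\qquad
|\pa_{t,x}^\alpha U|\le C_\alpha k^{|\alpha|-N}w .
\]
Assume that, for some $\theta$, one has $|Z(t,x)|\ge\eta w(x)$ whenever
$|\psi_\theta(x)|\ge5\eta$. Then, for large $k$, there is a real
$W\in C^1(\mathcal I\times D_{1/2})$, depending measurably on $(Z,U,\theta)$, which
equals $U$ near $t=-t_0/6$, vanishes near $t=t_0/6$, and satisfies
\begin{equation}\label{Wb}
|\Box W|\le k^{-2}|Z+W|,\qquad |W|+|\nabla_{t,x}W|\le w .
\end{equation}
\end{proposition}

\begin{proof}
The nodal set of $Z$ might contain light rays, and no force is available on it. We
first add a tiny fast oscillation which excludes this. Put $K=k^8$ and
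$\eps=k^{-13}$. Call a function \emph{negligible} if each derivative $\pa^\alpha$ of
it is $O(k^{n_\alpha-N}w)$, with $n_\alpha$ independent of $N$.

\medskip
{\bf Step 1. An auxiliary oscillation.}
Let $\mathcal D_0=\{\pm y/|y|:y\in\mathcal A\}$. For $e\in\mathcal D_0$ choose
$\mathcal S_e\subset[1,2]$ with $\#\mathcal D_0$ elements. We require that no ratio of
two distinct elements of $\mathcal S_e$ is such a ratio for $\mathcal S_{e'}$ with $e'\ne e$.

In this proof $\{\rho_q\}$ is a smooth nonnegative partition of unity on $D_{0.8}$
of mesh $k^{-2}$. By Lemma \ref{trig}(i) and \eqref{freeze}, for each center $q$
there are $e_q\in\mathcal D_0$ and $s_q\in[c/\Lambda(q),1/(5\Lambda(q))]$ such that
$|\psi_\theta|\ge5\eta$ within distance $k^{-3/2}$ of both points $q\pm s_qe_q$. For
$e=\pm e_q$ and $\sigma\in\mathcal S_e$, form the beam
\[
\phi=\eps w(q)\re\Big(e^{iK\sigma(t-e\cdot x)}\sum_{l=0}^NK^{-l}a_l\Big),
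\]
where
\[
a_0=\rho_q(x-te),\qquad 2i\sigma(\pa_t+e\cdot\nabla)a_l=-\Box a_{l-1},\quad
a_l|_{t=0}=0\quad(l\ge1).
\]
It is supported in the tube $\{x-te\in\operatorname{supp}\rho_q\}$, and
$|\pa^\alpha a_l|\le Ck^{4l+2|\alpha|}$. Let $\beta_q(t)$ be a cut-off at scale $k^{-2}$,
equal to $1$ for $|t|\le s_q$ and to $0$ for $|t|\ge s_q+k^{-2}$. Its support is
interior to $\mathcal I$. Let $Y$ be the sum of all the products $\beta_q\phi$.

The tubes have bounded overlap, and $w$ is comparable to $w(q)$ on the support of
$\beta_q\phi$. Hence
\[
|\pa^\alpha Y|\le C_\alpha\eps K^{|\alpha|}w,\qquad \Box Y=f^-+f^++r .
\]
Here $r=\sum\beta_q\Box\phi$ is negligible, and $f^\pm$ is the part of
$\sum[\Box,\beta_q]\phi$ in $\{\pm t>0\}$. Thus
\begin{equation}\label{fpm}
|f^\pm|\le Ck^{-3}w,\qquad
\operatorname{supp}f^\pm\subset\{\pm t>3/K\}\cap\{|Z|\ge\eta w\}.
\end{equation}
Let $Y^\pm$ solve $\Box Y^\pm=f^\pm$ with zero data at $t=\pm t_0/6$. Then $Y^\pm-Y$
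is negligible for $\pm t\ge-3/K$. Indeed, the contribution of one beam stays within
distance $1/\Lambda(q)$ of $q$, so the unweighted energy and Sobolev inequalities
apply to it, and there are $O(k^{2n})$ beams.

Take a smooth $\beta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Set
\[
W_0=\beta(Kt)(U+Y^-)+(1-\beta(Kt))Y^+ .
\]
This function has the required values near the ends of $\mathcal I$, and
$\Box W_0=f^-+f^++F$. Both $W_0-Y$ and $F$ are negligible, and $F$ is supported in
$|t|\le1/K$. It remains to replace $F$ by a force supported away from the zeros of $Z+Y$.

\medskip
{\bf Step 2. Sublevel sets.}
For $x_*\in D_{0.7}$, consider on $\mathcal Z_{20}$ the function
\[
v(t,x)=\frac{(Z+Y)(t/K,\,x_*+x/K)}{\eps w(x_*)} .
\]
All its derivatives are $O(k^{13})$. The contribution of $Z$ to derivatives of order
at least two is $O(1/k)$. Up to $o(1)$ in each $C^j$ norm, the contribution of $Y$ is
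\[
\sum_{e\in\mathcal D_0}A_e\sum_{\sigma\in\mathcal S_e}
\cos\big(\sigma(t-e\cdot x)+\vartheta_{e,\sigma}\big),
\qquad A_e=A_{-e}\ge0,\quad\sum_eA_e=2,
\]
with constant $A_e$. Along a light ray of direction $\omega$, this sum has the
frequencies $(1-e\cdot\omega)\sigma$. Pick $e$ with $A_e>0$ and $e\cdot\omega\le0$. For
$e'\ne e$, the set $(1-e'\cdot\omega)\mathcal S_{e'}$ meets
$(1-e\cdot\omega)\mathcal S_e$ in at most one point. So some nonzero frequency is not
cancelled, and the restriction to the ray is analytic and not affine.

The parameters range over a compact set. Hence there are $d$ and $c>0$, depending
only on $n$, such that at each point of each light ray some derivative of $v$ along
the ray, of order between $2$ and $d$, has modulus at least $c$. The derivatives of
orders $3$ to $d+1$ are bounded. So the ray splits into boundedly many intervals, on
each of which one fixed derivative has modulus at least $c/2$. Recall van der
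Corput's sublevel estimate: if $|u^{(j)}|\ge1$ on an interval, then $\{|u|\le\eps_1\}$
has measure at most $C_j\eps_1^{1/j}$. We conclude that
\begin{equation}\label{sub}
\operatorname{meas}\{|v|\le\eps_1\}\le C\eps_1^{1/d},\qquad 0<\eps_1\le1,
\end{equation}
on every light ray in $\mathcal Z_{20}$. By Fubini's theorem, the same holds in $\mathcal Z_{20}$.

\medskip
{\bf Step 3. Observability away from the zeros.}
By \eqref{sub}, Lemma \ref{garding} applies to $a=Cv^2$ times a fixed cut-off, and
$|a|_{C^s}\le Ck^{26}$. Split both terms on its right side according to whether
$|v|\ge\eps_1$. H\"older's inequality and \eqref{sub} give, for free waves $\varphi$,
\[
\int_{\mathcal Z_1}\varphi^2\le Ck^{26}\int_{\mathcal Z_{20}\cap\{|v|\ge\eps_1\}}\varphi^2
+Ck^{26}\eps_1^{1/(nd)}\int_{\mathcal Z_{20}}\varphi^2 .
\]
Take $\eps_1=k^{-27nd}$.

We now work on the slab $\mathcal O=(-3/K,3/K)\times(\R^n/10\mathbb Z^n)$. Outside $D_2$
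we modify $w$, replacing $|x|^2$ by a smooth periodic function. We multiply $F$ by a
cut-off which is supported in $D_2$ and equals $1$ on $D_1$. Nothing changes in
$D_1$. Put
\[
\chi_0=1-\chi_1(x)\,\zeta\Big(\frac{Z+Y}{\eps\eps_1w}\Big).
\]
Here $\chi_1\in C_0^\infty(D_{0.6})$ equals $1$ on $D_{1/2}$, and
$\zeta\in C_0^\infty(-\frac12,\frac12)$ equals $1$ on $[-\frac14,\frac14]$.

Cover the torus, with bounded overlap, by balls of radius $1/K$ with centers $x_*$.
If $x_*\notin D_{0.7}$, then $\chi_0=1$ on the ball. Otherwise we use the preceding
inequality, noting that $\chi_0=1$ where $|v|\ge\eps_1$. Multiply by $w(x_*)^2$, sum,
and absorb the last term. We obtain
\begin{equation}\label{coer}
\int_{\mathcal O}w^2\varphi^2\le Ck^{26}\int_{\mathcal O}\chi_0^2w^2\varphi^2
\qquad\text{on }\mathcal H=\{\varphi\in L^2(\mathcal O):\Box\varphi=0\}.
\end{equation}

{\bf Step 4. The exact correction.}
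By \eqref{coer}, there is a unique $\varphi\in\mathcal H$ such that
\begin{equation}\label{hum}
\int_{\mathcal O}\chi_0^2w^2\varphi\varphi'=\int_{\mathcal O}F\varphi'
\qquad\text{for all }\varphi'\in\mathcal H .
\end{equation}
The space $\mathcal H$ is invariant under translations in $x$. So we may differentiate
\eqref{hum} by difference quotients, and \eqref{coer} gives
\[
|w\pa_x^\alpha\varphi|_{L^2}\le C_\alpha k^{n_\alpha}
\Big(|w^{-1}\pa_x^\alpha F|_{L^2}+\sum_{\alpha'<\alpha}|w\pa_x^{\alpha'}\varphi|_{L^2}\Big),
\]
with $n_\alpha$ independent of $N$. By induction, the equation $\Box\varphi=0$ and
Sobolev's inequality, $w^2\varphi$ is negligible.

Let $W_1$ solve $\Box W_1=\chi_0^2w^2\varphi-F$ in $\mathcal O$, with zero data at
$t=-3/K$. It is negligible by local energy estimates. By \eqref{hum}, its data at
$t=3/K$ vanish as well. Extend it by zero and put $W=W_0+W_1$. In
$\mathcal I\times D_{1/2}$,
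\[
\Box W=f^-+f^++1_{\mathcal O}\chi_0^2w^2\varphi .
\]
Where the last term is nonzero, $|Z+Y|\ge\eps\eps_1w/4$. For large $N$, this term and
$W-Y$, with their first derivatives, are at most $k^{-3}\eps\eps_1w$. Together with
\eqref{fpm}, this proves \eqref{Wb}.

Each pair $(e_q,s_q)$ can be chosen as the first admissible one in a finite list.
Once these are fixed, $W$ depends continuously on $(Z,U)$. This gives measurability.
\end{proof}

\section{Proof of Theorem \ref{low}}\label{slow}

After translating and shrinking $D$, we may assume $D=D_r$ with $r\le1/2$. We shall
choose a large constant $\Xi$ and then a small constant $\delta$.

\medskip
{\bf Step 1. The generations.}
Put $s_j=jt_0$, $\tau=\delta/\mu$ and $\sigma^2=2\tau^{-1}\log(1/\delta)$. For $j\ge1$ and
$s_j\le t\le s_j+\tau$, define
\[
X_j(t)=\delta\exp\Big(i\sigma\big(B(t)-B(s_j)\big)+\frac{\sigma^2}2(t-s_j)\Big)-\delta,
\qquad \theta_j=\sigma\big(B(s_j+\tau)-B(s_j)\big).
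\]
Keep $X_j$ constant after time $s_j+\tau$. On $[s_j,s_j+\tau]$ we have
$dX_j=i\sigma(X_j+\delta)\,dB$. On every path,
\begin{equation}\label{mart}
|X_j+\delta|\le1,\qquad X_j(t)=e^{i\theta_j}-\delta\quad(t\ge s_j+\tau).
\end{equation}
Put $X_0=1$ and $\theta_0=0$, and fix $\Phi_0\in\mathcal G_2$. Let $\Phi_{j+1}$ be the
successor of $\Phi_j$ for the angle $\theta_j$. Then $\Phi_j$ is $\cF_{s_j}$-measurable,
and it lies in $\mathcal G_2$ for even $j$. Define
\[
u_j(t)=\Xi^j\mu\re\int_{s_j}^tS'(t-s)\Phi_j\,X_j(s)\,ds\qquad(t\ge s_j),
\]
and put $u_j=0$ for $t<s_j$ or $j<0$. The function $u_0=\mu S(t)\re\Phi_0$ is a free
wave. For $j\ge1$,
\begin{equation}\label{ujeq}
d(\pa_tu_j)-\Delta u_j\,dt=\Xi^j\mu\re(\Phi_j\,dX_j).
\end{equation}
Proposition \ref{prof}(a) and \eqref{mart} give, on every path,
\begin{align}
|\pa_x^\alpha u_j(t)|&\le C_\alpha k^{|\alpha|}\Xi^je^{C_*\mu(t-s_j)}w,
&&0\le t-s_j\le2L/\mu,\label{uj1}\\
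\big|u_j(t)-\Xi^j\re\big(e^{i\theta_j}\mu S(t-s_j)\Phi_j\big)\big|&\le C\delta\,\Xi^jw,
&&0\le t-s_j\le2t_0.\label{uj2}
\end{align}
The constants are independent of $\Xi$ and $\delta$. We require $\Xi\ge e^{2C_*+N}$, with
$N$ from Proposition \ref{remove}. If $i\le j$, $t\le s_{j+2}$ and $t-s_i\le2L/\mu$,
then \eqref{uj1} gives
\begin{equation}\label{old}
|\pa_x^\alpha u_i(t)|\le C_\alpha k^{|\alpha|}\Xi^j(e^{2C_*}/\Xi)^{j-i}w .
\end{equation}

{\bf Step 2. Removal of old generations.}
For even $j$ let $\mathcal I_j=[s_j+t_0/3,s_j+2t_0/3]$, and put
\[
Z_j=\Xi^{-j}\sum_{i=j-L+1}^ju_i,\qquad U_j=\Xi^{-j}(u_{j-L}+u_{j-L-1}).
\]
On $\mathcal I_j$ these are $\cF_{s_j+\tau}$-measurable free waves. The generations
involved have age at most $(L+2)t_0\le2L/\mu$. Since $(e^{2C_*}/\Xi)^L\le k^{-N}$,
\eqref{old} gives the bounds on spatial derivatives required in Proposition
\ref{remove}. The bounds on time derivatives follow from the equation and
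interpolation on intervals of length $1/k$.

By \eqref{uj2}, \eqref{old} and Proposition \ref{prof}(c),
\[
\big|Z_j-\sin(\mu(t-s_j))\,w\psi_{\theta_j}\big|\le(\eta+C\delta+C/\Xi)w\le\tfrac32\eta w
\quad\text{on }\mathcal I_j .
\]
The sine is at least $1/2$ there. Hence $|Z_j|\ge\eta w$ where $|\psi_{\theta_j}|\ge5\eta$.
Proposition \ref{remove} now provides an $\cF_{s_j+\tau}$-measurable function $W_j$ on
$\mathcal I_j\times D$.

Define $\tilde z$ on $[0,T]\times D$ as follows. It equals $u_0$ before $\mathcal I_0$,
it equals $\Xi^j(Z_j+W_j)$ on $\mathcal I_j$, and it equals $\sum_{i>j-L}u_i$ between
$\mathcal I_j$ and $\mathcal I_{j+2}$. These formulas agree near the endpoints of the
intervals. So $\tilde z$ is adapted, $C^1$ in time, and
\[
d\tilde z_t-\Delta\tilde z\,dt=\tilde f\,dt+\tilde g\,dB,\qquad
|\tilde f|\le k^{-2}|\tilde z|,\qquad |\tilde z|+|\nabla\tilde z|\le e^{C\mu}w .
\]
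Here $\tilde g$ is given by \eqref{ujeq}. The last bound holds because there are
$O(\mu)$ generations before time $T$.

\medskip
{\bf Step 3. The noise coefficient.}
The process $\tilde g$ vanishes unless $t\in[s_{j+1},s_{j+1}+\tau]$ for some $j\ge0$. At
such a time, Proposition \ref{prof}(a) gives $|u_{j+1}|\le C\delta\,\Xi^{j+1}w$. Together
with \eqref{uj2} and \eqref{old}, this yields
\[
\big|\tilde z(t)-\Xi^j\re\big(e^{i\theta_j}\mu S(t_0)\Phi_j\big)\big|
\le C(\Xi^{-1}+\delta\,\Xi)\,\Xi^jw .
\]
Fix $\Xi$ and then $\delta$ so that, in addition to the earlier requirements,
$C(\Xi^{-1}+\delta\Xi)\le\eta_*/2$. By Proposition \ref{prof}(b),
$|\tilde z|\ge\frac12\eta_*\Xi^jw$ wherever $\Phi_{j+1}\ne0$. Since $|\Phi_{j+1}|\le Cw$,
\[
|\tilde g|\le\Xi^{j+1}\mu\sigma|\Phi_{j+1}|\le C\mu^{3/2}|\tilde z| .
\]
Put $b_3=\tilde f/\tilde z$ and $b_4=\tilde g/\tilde z$ where $x\in D$ and $\tilde z\ne0$, and
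put $b_3=b_4=0$ elsewhere. These coefficients are real and adapted, with
\[
|b_3|\le k^{-2},\qquad |b_4|\le Ck^{9/8}(\log k)^{3/8}.
\]
Take $k=c_0\varrho(R)$ with a small $c_0>0$. For large $R$ we get $|b_3|\le1/R$ and $|b_4|\le R$.

\medskip
{\bf Step 4. Conclusion.}
Let $\chi_2\in C_0^\infty(D_r)$ equal $1$ on $D_{r/2}$. Then $\chi_2\tilde z$ solves
\eqref{sys} with these coefficients, with $b_1$, $b_2$, $g$ and $z_0$ equal to zero, and with
\[
z_1=\mu\chi_2\re\Phi_0,\qquad f=-[\Delta,\chi_2]\tilde z=O(e^{C\mu-kr^2/8}).
\]
Let $z$ solve the same problem with $f=0$. Both $\mu$ and $R^{2/3}$ are $o(k)$. By Lemma
\ref{energy}, the energy and the normal derivative of $z-\chi_2\tilde z$ are
$O(e^{-ck})$. Outside $D$, this difference equals $z$.

It remains to bound $z_1$ from below. By Lemma \ref{trig}(i) and \eqref{freeze},
$|\psi_0|\ge5\eta$ on a ball of radius $k^{-3/2}$ contained in $D_{1/\mu}$. On this ball,
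finite speed of propagation and Proposition \ref{prof}(c) give
$|S(t_0)z_1|=|u_0(t_0)|\ge2\eta$. Since $S(t_0)$ has norm at most $t_0$ on $L^2(\R^n)$, we
get $|z_1|_{L^2}\ge k^{-n}$. Dividing $z$ by $|z_1|_{L^2}$ completes the proof. \qed

\section{Proof of Theorem \ref{up}}\label{sup}

The notation of Sections \ref{spro}--\ref{slow} is no longer in force. Translate so that
$x_0=0$ and the time interval is $(-T/2,T/2)$. Let $r_0$ and $r_1$ be the minimum and
maximum of $|x|$ on $\overline G$. Choose $c_1\in(0,1)$ with $c_1T^2>4r_1^2$, and put
\[
\phi=|x|^2-c_1t^2,\qquad \ell=\lambda\phi/2,\qquad \gamma(t)=c_1\lambda t,\qquad
\mathcal K=\{(t,x):x\in\overline G,\ \phi\ge r_0^2/4\}.
\]
The set $\mathcal K$ does not meet $t=\pm T/2$. Let $\Sigma_0$ and $\Sigma_1$ be the parts
of $\Sigma$ over $\Gamma_0$ and $\Gamma_1=\Gamma\setminus\Gamma_0$. By compactness,
$x\cdot\nu\le-c<0$ on $\Gamma_1$. We write $\|\cdot\|$ for $L^2$ norms.

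We first estimate the wave created by one impulse.

\begin{proposition}\label{imp}
Let $s\in[-T/2,T/2)$. Let $u$ be supported in $\mathcal K\cap\{t\ge s\}$ and, for $t>s$, be
a finite energy solution of
\[
\Box u=e^{-\ell}F,\qquad u|_\Sigma=0,\qquad u(s)=0,\qquad u_t(s)=e^{-\ell(s)}g,
\]
with $F,g\in L^2$. Put $v=e^\ell u$ and $h=\pa_\nu v$. For large $\lambda$, uniformly in $s$,
\begin{equation}\label{impest}
\lambda^{9/4}(\log\lambda)^{3/4}\|v\|^2+\|\nabla_{t,x}v\|^2
\le C\big(\|g\|^2+\lambda^{-1/5}\|F\|^2+\lambda^3\|h\|^2_{\Sigma_0}\big).
\end{equation}
\end{proposition}

\begin{proof}
Extend $v,F,g$ by zero. In $\R^{1+n}$ we have
\begin{equation}\label{Pv}
Pv=F+g\,\delta_{t=s}+h\,\delta_\Sigma,\qquad
P=e^\ell\Box e^{-\ell}=(\pa_t+\gamma)^2-(\nabla-\lambda x)^2 .
\end{equation}

{\bf Step 1. The classical Carleman estimate.}
Let $\mathcal Mv=2\gamma v_t+2\lambda x\cdot\nabla v+(n-1)\lambda v$. Multiply the equation by
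$\mathcal Mv$ and integrate by parts, as in \cite[Lemma 2.1]{Lu}. This gives
\[
\int F\,\mathcal Mv+\gamma(s)\|g\|^2+\lambda\int_\Sigma(x\cdot\nu)h^2
=\int\Big[(1-c_1)\lambda|\nabla_{t,x}v|^2+\mathsf b\,v^2+(\mathcal Mv)^2\Big],
\]
where $\mathsf b=\lambda^3[(3+c_1)|x|^2-(1+3c_1)c_1^2t^2]+O(\lambda^2)$. Where $\phi\ge0$, the
square bracket in $\mathsf b$ is at least $3(1-c_1^2)|x|^2$. Hence
\begin{equation}\label{carl}
\lambda\|\nabla_{t,x}v\|^2+\lambda^3\|v\|^2+\lambda\|h\|^2_{\Sigma_1}
\le C\big(\|F\|^2+|\gamma(s)|\,\|g\|^2+\lambda\|h\|^2_{\Sigma_0}\big).
\end{equation}
This already bounds the gradient term in \eqref{impest}.

\medskip
{\bf Step 2. A dual solution.}
Put $J=(\lambda^2-\pa_t^2-\Delta)^{1/2}$. The computation of Step 1 gives
$\lambda^{1/2}\|J\varphi\|\le C\|P\varphi\|$ for test functions supported in a fixed small
neighbourhood of $\mathcal K$ in $\R^{1+n}$. For $\varphi$ supported in a smaller
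neighbourhood, apply this to $\chi J^{-1}\varphi$, where the cut-off $\chi$ equals $1$ on
that smaller set. Truncate the coefficients of $P$ outside a large ball. Then
$[P,\chi J^{-1}]$ is bounded on $L^2$ uniformly in $\lambda$, and
$J\chi J^{-1}-\chi=O(1/\lambda)$. Therefore
\[
\lambda^{1/2}\|\varphi\|\le C\|J^{-1}P\varphi\| .
\]
By the Hahn--Banach theorem and one more cut-off, there is a real $y\in H^1(\R^{1+n})$,
with support in a fixed compact set, such that
\[
P^*y=v\ \text{ near }\mathcal K,\qquad \lambda^{1/2}\|Jy\|+\|P^*y\|\le C\|v\| .
\]
Integration by parts gives $\|Py\|^2-\|P^*y\|^2\le C\lambda\|Jy\|^2$. Moreover
$P-P^*=4\lambda(c_1t\pa_t+x\cdot\nabla)+2(c_1+n)\lambda$. Thus
\begin{equation}\label{yb}
\lambda^{3/2}\|y\|+\lambda^{1/2}\|\nabla_{t,x}y\|+\|Py\|
+\lambda\|(c_1t\pa_t+x\cdot\nabla)y\|\le C\|v\| .
\end{equation}
The trace inequality gives $\|y\|_\Sigma^2\le C\lambda^{-2}\|v\|^2$. The field $(c_1t,x)$ is
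transversal to $\Sigma_1$. The divergence theorem for $y^2(c_1t,x)$, cut off near
$\Gamma_1$, gives the better bound $\|y\|^2_{\Sigma_1}\le C\lambda^{-5/2}\|v\|^2$. Pairing
\eqref{Pv} with $y$, we find
\begin{equation}\label{pair}
\|v\|^2\le|\langle g,y(s)\rangle|+C\|v\|\big(\lambda^{-3/2}\|F\|
+\lambda^{-5/4}\|h\|_{\Sigma_1}+\lambda^{-1}\|h\|_{\Sigma_0}\big).
\end{equation}

{\bf Step 3. The trace at time $s$.}
We use the FBI transform
\[
\cT\varphi(\zeta)=c_\lambda e^{-|\im\zeta|^2/(2\lambda)}
\int e^{-ix\cdot\zeta-\lambda|x|^2/2}\varphi(x)\,dx,
\]
normalized to be an isometry from $L^2(\R^n)$ into $L^2(\C^n)$. It turns $\nabla-\lambda x$
into multiplication by $i\zeta$. So it turns $P$ into $(\pa_t+\gamma)^2-\sigma^2$, where
$\sigma^2=-\sum\zeta_j^2$ and $\re\sigma\ge0$.

Let $\beta\in C_0^\infty(-1,1)$ equal $1$ near $0$, and put
$\tilde y=\beta(\sqrt\lambda(t-s))e^{c_1\lambda(t-s)^2/2}y$. Let $P_s$ be $P$ with $\gamma$
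frozen at $\gamma_s=\gamma(s)$. By \eqref{yb},
$\|P_s\tilde y\|+\lambda^{3/2}\|\tilde y\|\le C\|v\|$. Fourier inversion in $t$ and the
Cauchy--Schwarz inequality give
\begin{equation}\label{trace}
|\langle g,y(s)\rangle|^2\le C\|v\|^2\int_{\C^n}\mathfrak m\,|\cT g|^2,\qquad
\mathfrak m(\zeta)=\int_\R\frac{d\tau}{|p(\tau)|^2+\lambda^3},
\end{equation}
where $p(\tau)=(i\tau+\gamma_s)^2-\sigma^2$. The set $\{|p|\le a\}$ has measure at most
$4\sqrt a$. Also $|p(\tau)|\ge\max\{|\gamma_s|,|\sigma|\}\min_\pm|\tau\pm\im\sigma|$. With
$d(\zeta)=\inf_\tau|p(\tau)|$, it follows that
\begin{equation}\label{mb}
\mathfrak m\le C(d+\lambda^{3/2})^{-3/2},\qquad
\mathfrak m\le C\lambda^{-3/2}/\max\{|\gamma_s|,|\sigma|\}.
\end{equation}
With a small constant $\eps>0$ to be chosen, put
\[
L=\eps\log\lambda,\qquad \mu=\lambda^{3/4}L^{1/4},\qquad \gamma_0=\lambda^{3/4}\log\lambda,
\]
\[
\mathcal B=\{\zeta:\ d\le\mu^2,\ \max\{|\gamma_s|,|\sigma|\}\le\gamma_0,\
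r_0\lambda/2\le|\im\zeta|\le2r_1\lambda\}.
\]
Since $g$ is supported in $\overline G$, the mass of $|\cT g|^2$ where the last condition
fails is $O(e^{-c\lambda})\|g\|^2$. By \eqref{mb},
\begin{equation}\label{split}
\int\mathfrak m|\cT g|^2\le C\mu^{-3}\|g\|^2+C\lambda^{-9/4}\int_{\mathcal B}|\cT g|^2 .
\end{equation}
In Steps 4 and 5 we assume $|\gamma_s|\le\gamma_0$, since otherwise $\mathcal B$ is empty.

\medskip
{\bf Step 4. The impulse is small at growing frequencies.}
Let
\[
\mathcal U=\{\zeta:\ \re\sigma\ge|\gamma_s|,\ |\sigma|\le2\gamma_0,\ |\zeta|\le4r_1\lambda\}.
\]
For $\zeta\in\mathcal U$, test the transform of \eqref{Pv} against
\[
\beta(\sqrt\lambda(t-s))\exp\Big(\int_s^t\gamma-\sigma(t-s)\Big).
\]
The exponential solves the transposed equation and is bounded for
$0\le t-s\le\lambda^{-1/2}$. Since $v$, $F$ and $h$ vanish for $t<s$, we get
\begin{equation}\label{test}
|\cT g|^2\le C\lambda^{-1/2}\int\big(|\cT F|^2+|\cT(h\delta_\Gamma)|^2
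+\lambda\gamma_0^2|\cT v|^2\big)\,dt .
\end{equation}
We bound the boundary term by duality. Let $\varphi=\cT^*\kappa$, where $\kappa$ is supported
in $\mathcal U$ and $\|\kappa\|=1$. Then
\[
\|\varphi\|\le1,\qquad\|(\nabla+\lambda x)\varphi\|\le C\lambda,\qquad
\|(\nabla+\lambda x)^2\varphi\|\le4\gamma_0^2 .
\]
The relation $[\pa_j-\lambda x_j,\pa_j+\lambda x_j]=2\lambda$ gives
$\|(\nabla-\lambda x)\varphi\|\le C\lambda$ and
$\|(\nabla-\lambda x)^2\varphi\|^2\le16\gamma_0^4+C\lambda^3$. Adding the first order operators
and subtracting the second order ones, we find $\|\nabla\varphi\|\le C\lambda$ and
$\|x\cdot\nabla\varphi\|\le C\gamma_0^2/\lambda$. As in Step 2, this yields
$\|\varphi\|^2_\Gamma\le C\lambda$ and $\|\varphi\|^2_{\Gamma_1}\le C\gamma_0^2/\lambda$. Hence, at
each time,
\[
\int_{\mathcal U}|\cT(h\delta_\Gamma)|^2\le C\lambda\|h\|_{\Gamma_0}^2
+C\lambda^{1/2}(\log\lambda)^2\|h\|^2_{\Gamma_1}.
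\]
Insert this in \eqref{test}, and use \eqref{carl} with $|\gamma_s|\le\gamma_0$. We obtain
\begin{equation}\label{Ub}
\int_{\mathcal U}|\cT g|^2\le C(\log\lambda)^3\big(\lambda^{-1/2}\|F\|^2+\lambda^2\|v\|^2
+\lambda^{-1/4}\|g\|^2+\lambda^{1/2}\|h\|^2_{\Sigma_0}\big).
\end{equation}

{\bf Step 5. Propagation of smallness.}
Let $\zeta\in\mathcal B$ and $\rho=\mu^2/\lambda=(\lambda L)^{1/2}$. Then
$r_0\lambda/2\le|\zeta|\le3r_1\lambda$. The number $\sigma^2$ lies within distance $\mu^2$ of the
curve $\{(i\tau+\gamma_s)^2:\tau\in\R\}$. This curve bounds the convex set
$\{E\in\C:\re\sqrt E\le|\gamma_s|\}$. So there is a disc of radius $\mu^2$ outside that set,
whose center $E_1$ is within $2\mu^2$ of $\sigma^2$.

By Rouch\'e's theorem on the complex line $\zeta+\C\bar\zeta$, there is $\zeta_1$ with
$|\zeta_1-\zeta|\le C\rho$ and $\sigma(\zeta_1)^2=E_1$. For small $c$, the ball
$\mathbb B(\zeta_1,c\rho)\subset\C^n$ is then contained in $\mathcal U$.

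On $\mathbb B(\zeta,C\rho)$, the function $|\im\zeta'|^2/(2\lambda)$ of $\zeta'$ differs from an
affine function by $O(L)$. Hence $|\cT g|$ agrees there, up to factors $e^{\pm CL}$, with the
modulus of a holomorphic function. Hadamard's three-ball inequality in $L^2$, with center
$\zeta_1$, and Young's inequality give
\[
\int_{\mathbb B(\zeta,\rho)}|\cT g|^2\le Ce^{C_2L}\int_{\mathbb B(\zeta_1,c\rho)}|\cT g|^2
+Ce^{-L}\int_{\mathbb B(\zeta,C\rho)}|\cT g|^2,
\]
with $C_2$ independent of $\eps$. Take $\eps=1/(8C_2)$ and sum over a maximal $\rho$-separated
subset of $\mathcal B$. Then
\begin{equation}\label{Bb}
\int_{\mathcal B}|\cT g|^2\le C\lambda^{1/8}\int_{\mathcal U}|\cT g|^2+C\lambda^{-\eps}\|g\|^2 .
\end{equation}
Now combine \eqref{pair}, \eqref{trace}, \eqref{split}, \eqref{Ub} and \eqref{Bb}, and bound
$\|h\|_{\Sigma_1}$ in \eqref{pair} by \eqref{carl}. For every $s$, the result is
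\[
\|v\|^2\le C\big(\mu^{-3}\|g\|^2+\lambda^{-5/2}\|F\|^2+\|h\|^2_{\Sigma_0}\big)
+C\lambda^{-1/8}(\log\lambda)^3\|v\|^2 .
\]
Absorbing the last term proves \eqref{impest}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
Let $\chi$ be a smooth function of $\phi$, equal to $1$ for $\phi\ge r_0^2/2$ and to $0$ for
$\phi\le r_0^2/4$. The process $y=\chi z$ is supported in $\mathcal K$ and solves
$dy_t-\Delta y\,dt=F_1\,dt+g_1\,dB$, where
\[
F_1=b_1y_t+b_2\cdot\nabla y+b_3y+\chi f+\alpha,\qquad g_1=b_4y+\chi g .
\]
Here $\alpha$ is supported in $\{\phi\le r_0^2/2\}$ and $|\alpha|\le C(|z|+|\nabla_{t,x}z|)$.

A square integrable random variable with values in a separable Hilbert space has a unique
orthogonal decomposition $\xi=\xi^\perp+\int\xi^s\,dB(s)$, where $\xi^s$ is adapted and
$\xi^\perp$ is orthogonal to all It\^o integrals. This decomposition commutes with bounded
deterministic operators. Apply it to $F_1\in L^2(Q)$ and to
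$(y,\pa_\nu y)\in H^1(Q)\times L^2(\Sigma)$. Since $F_1$ is adapted, $F_1^s(t)=0$ for $t<s$. By
Duhamel's formula, $y^\perp$ and $y^s$ are the Dirichlet solutions, with zero initial data, of
\[
\Box y^\perp=F_1^\perp,\qquad \Box y^s=F_1^s+g_1(s)\,\delta_{t=s}.
\]
They are supported in $\mathcal K$, so Proposition \ref{imp} applies to them on almost every
path. Integrate in $s$, take expectations and add. By It\^o's isometry,
\[
\E\int_Qe^{2\ell}\big(\lambda^{9/4}(\log\lambda)^{3/4}y^2+|\nabla_{t,x}y|^2\big)
\le C\,\E\int_Qe^{2\ell}\big(g_1^2+\lambda^{-1/5}F_1^2\big)
+C\lambda^3\E\int_{\Sigma_0}e^{2\ell}|\pa_\nu y|^2 .
\]
Take $\lambda=C_3\varrho(R)$ with $C_3$ large. Then $\lambda^{9/4}(\log\lambda)^{3/4}$ exceeds any
prescribed multiple of $R^2$, and the terms containing $b_1,\dots,b_4$ are absorbed.

On a fixed interval $|t|\le t_1$ we have $\phi\ge3r_0^2/4$ and $y=z$. Therefore
\[
e^{3\lambda r_0^2/4}\int_{-t_1}^{t_1}\mathcal E\,dt
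\le Ce^{\lambda r_0^2/2}\int_{-T/2}^{T/2}\mathcal E\,dt
+e^{C\lambda}\,\E\Big(\int_{\Sigma_0}|\pa_\nu z|^2+\int_Q(f^2+g^2)\Big).
\]
By Lemma \ref{energy}, the energies at any two times are comparable up to a factor
$Ce^{CR^{2/3}}$ and source terms. Since $R^{2/3}\le C\varrho(R)$, the first term on the right is
absorbed after enlarging $C_3$. One more use of Lemma \ref{energy} bounds the initial energy
and gives \eqref{obs} with the constant $e^{C\varrho(R)}$.
\end{proof}

\section{Further comments and open problems}\label{sopen}

\begin{itemize}
\item {\bf Low dimensions.}
Theorem \ref{up} holds for every $n$, but we prove no lower bound for $n\le2$. In the plane,
the vectors orthogonal to $p\ne0$ form a line, so neighbouring packets cannot be given
separated directions. We do not know whether $\varrho(R)$ is still the true rate when $n=2$.

\item {\bf The full setting of \cite{Lu}.}
Theorem \ref{low} limits every estimate that covers the equations of \cite{Lu}, because the
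Laplacian is among the admissible principal parts. Theorem \ref{up} is less general than
\cite[Theorem 1.1]{Lu}: it concerns the Laplacian and a bounded $b_3$, and it observes a
neighbourhood of $\{(x-x_0)\cdot\nu\ge0\}$. Variable principal parts are not treated here.

\item {\bf Structured noise coefficients.}
The coefficient $b_4$ in the example depends on the Brownian path, oscillates in space and is
switched on and off in time. It would be interesting to find the optimal rate when $b_4$ is
deterministic, or constant, while $b_3$ remains adapted.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136,
American Mathematical Society, 2007.

\bibitem{Davey} B. Davey, Unique continuation at infinity for Schr\"odinger equations with
reverse H\"older potentials, arXiv:2609.21048.

\bibitem{DZZ} T. Duyckaerts, X. Zhang and E. Zuazua, On the optimality of the observability
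inequalities for parabolic and hyperbolic systems with potentials, \emph{Ann. Inst. H.
Poincar\'e Anal. Non Lin\'eaire} 25 (2008), 1--41.

\bibitem{FLLZ} X. Fu, X. Liu, Q. L\"u and X. Zhang, An internal observability estimate for
stochastic hyperbolic equations, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 1382--1411.

\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators III}, Springer, 1985.

\bibitem{Imanuvilov} O. Yu. Imanuvilov, On Carleman estimates for hyperbolic equations,
\emph{Asymptot. Anal.} 32 (2002), 185--220.

\bibitem{KX} I. Kukavica and Q. Xu, The sharp logarithmic loss in vanishing order for real
planar Schr\"odinger equations, arXiv:2611.33801.

\bibitem{LLZZ} Z. Liao, Q. L\"u, X. Zhang and Y. Zheng, Observability of wave equations with
time- and space-dependent potentials: Gevrey counterexamples under GCC and a positive
criterion on the disk, arXiv:2610.25327.

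\bibitem{Lions} J.-L. Lions, Exact controllability, stabilization and perturbations for
distributed systems, \emph{SIAM Rev.} 30 (1988), 1--68.

\bibitem{Lu} Q. L\"u, Observability estimate and state observation problems for stochastic
hyperbolic equations, \emph{Inverse Problems} 29 (2013), 095011; arXiv:1305.0800.

\bibitem{Meshkov} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of
second order partial differential equations, \emph{Math. USSR Sb.} 72 (1992), 343--361.

\bibitem{ST} H. M. Soner and N. Touzi, A stochastic representation for mean curvature type
geometric flows, \emph{Ann. Probab.} 31 (2003), 1145--1165.

\bibitem{Tataru} D. Tataru, The $X^s_\theta$ spaces and unique continuation for solutions to
the semilinear wave equation, \emph{Comm. Partial Differential Equations} 21 (1996), 841--887.

\bibitem{Zhang} X. Zhang, Carleman and observability estimates for stochastic wave equations,
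\emph{SIAM J. Math. Anal.} 40 (2008), 851--868.

\end{thebibliography}
\end{document}
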